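# Auditing the Disagreement: A Short Proof that Targeted Explainers Achieve the First Best

Claude

*Autonomous unpublished manuscript*

## Abstract

Blattner, Nelson, and Spiess (2021) state that a principal who sees only $k$ linear summaries of an agent's prediction function can obtain her first best when misalignment has rank at most $k$. Losses are quadratic with fixed, possibly singular weights, and the principal knows her preferred prediction when she audits. We prove this theorem with one matrix and one identity. The matrix supplies the explainer. The identity says that, almost surely, the agent's utility equals welfare plus a constant on all functions that pass the audit. The same calculation gives the exact number of summaries needed when the principal uses neither ex-ante restrictions nor realized outcomes. If the agent's weight matrix is positive definite, this number is the rank of the second-moment matrix of his bias, whatever the principal's weights.

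## 1 Introduction

A regulator who examines a credit-scoring model usually sees a few statistics about it, and the lender controls everything those statistics miss. Blattner, Nelson, and Spiess (2021, henceforth BNS) ask when a few statistics are enough. In their model, both parties have quadratic losses over prediction functions, and the principal audits a $k$-dimensional linear *explainer* after learning her own preferred prediction. The parties may disagree about the target and about the weights on errors. The main theorem of BNS, their Proposition 1, takes the weights as fixed. It says that the first best is attainable without ex-ante restrictions if the ranks of the two disagreements add up to at most $k$.

This paper gives a short proof of that theorem at full strength, including unequal and singular weights. We add the two disagreements into one positive semidefinite matrix and use its rows as the explainer. A deviation that escapes the audit makes a sum of two squares vanish. Such a deviation therefore changes the agent's utility and the principal's welfare by the same amount.

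The proof never solves the agent's constrained problem. It needs no projection formula, Lagrange multiplier, or matrix inverse, and it has no separate case for singular weights. One identity shows both that the first best is a best response and that ties are harmless.

We obtain two further results in the same model, for audits that do not use realized outcomes. First, we find the smallest explainer dimension that achieves the first best without ex-ante restrictions. It can be one when the BNS condition asks for more summaries than the prediction function has coordinates. Second, for equal weights we prove the companion claim of BNS that ex-ante restrictions are unnecessary when uncertainty exceeds the misalignment that the explainer leaves over.

**Literature.** The model, the theorem, and the idea of aiming the explainer at the misalignment are due to BNS. Their July 2021 paper states the theorem with an intuition but no proof. The closest argument we know of is Proposition 1 of the revised paper (Blattner, Nelson, and Spiess, 2023), of which we have seen only the opening sections. It treats a known state and a regression explainer, and computes the agent's choice as a dictated regression part plus a residual of his choosing. We know of no written proof of the 2021 statement in its full generality. Our claim of simplicity is thus relative to the route through the agent's best-response formula.

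The geometry comes from earlier work on communication and delegation. Battaglini (2002) uses the fact that quadratic preferences agree in directions orthogonal to the bias. Frankel (2014) calls a mechanism *aligned* when every agent type acts as if he shared the principal's preferences, which is the property our identity delivers. Frankel (2016) caps a weighted average of actions against a constant bias. Gan and Li (2026) split the loss under a linear guardrail into uncontrolled bias and lost information, and a similar split appears in our second-best bound. Our contribution is the single-matrix argument and the exact dimension.

Section 2 shows the calculation in an example. Section 3 sets out the model and contains all proofs. Section 4 concludes.

## 2 Model: A Lending Example

We borrow the lending example of BNS. Applicants fall into four cells, defined by past default $X_1$ and high utilization $X_2$, and each cell has positive probability under a distribution $\mu$. The regulator prefers the score $w(X)$. The lender prefers $w(X)+b(X)$, where $b(X)=\Delta_0+\Delta_1X_2$. Each minimizes the mean squared distance to the preferred score.

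Suppose the regulator requires the score to have the same mean as $w$ within each utilization group. A score $w+h$ passes exactly when $\mathbb E_\mu[h]=\mathbb E_\mu[hX_2]=0$. In that case $\mathbb E_\mu[hb]=0$, so

$$
\underbrace{\mathbb E_\mu[(h-b)^2]}_{\text{lender's loss}}
=\underbrace{\mathbb E_\mu[h^2]}_{\text{regulator's loss}}+\mathbb E_\mu[b^2].
$$

The lender cannot affect the last term. He therefore minimizes the regulator's loss and chooses $w$, however large $\Delta_0$ and $\Delta_1$ are. The general proof is this calculation, with one more term to handle unequal weights.

## 3 A Model of Audits with Linear Explainers

### 3.1 Payoffs and Policies

We use the model of BNS, Section 4, and drop the bars from their notation. A training state $s$ and an agent type $\theta$ are drawn from a distribution $\pi$. A prediction function is a vector $f\in\mathbb R^n$.

**Assumption 1** (Quadratic payoffs). *Given $(s,\theta)$, expected utility and welfare are, up to terms that do not depend on $f$,*

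$$
U(f)=-(f-u)'\Omega_U(f-u),\qquad W(f)=-(f-w)'\Omega_W(f-w).
$$

*Here $u=u(s,\theta)$ and $w=w(s)$, and $\Omega_U,\Omega_W$ are fixed symmetric positive semidefinite matrices. The bias $b=u-w$ has a finite second-moment matrix $M=\mathbb E_\pi[bb']$.*

**Assumption 2** (Linear audits). *The principal commits to a policy with three parts: an affine set $\mathcal F\subseteq\mathbb R^n$, an explainer $\mathsf E\in\mathbb R^{k\times n}$, and a set $P(s)\subseteq\mathbb R^k$ of acceptable explanations for each state. The agent observes $(s,\theta)$. Failing the audit is infinitely costly, so he maximizes $U$ over $\{f\in\mathcal F:\mathsf Ef\in P(s)\}$.*

As in BNS, the principal observes $s$ at the audit but never observes $\theta$. As in their Section 4.4, the audit does not use realized outcomes. A policy has *no ex-ante restriction* if $\mathcal F=\mathbb R^n$. The *matching audit* is $P(s)=\{\mathsf Ew(s)\}$.

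**Definition 1** (First best). *A policy achieves the first best if, almost surely, $w$ is a best response and every best response $f$ has $W(f)=0$.*

Since $W\le0$, such a policy is optimal among all policies, however the agent breaks ties.

### 3.2 The First Best Through a Targeted Explainer

**Proposition 1** (First best under low-rank misalignment; BNS, Proposition 1). *Under Assumptions 1 and 2, suppose that*

$$
\operatorname{rank}\big(\Omega_U^{1/2}-\Omega_W^{1/2}\big)+\operatorname{rank}M\le k. \tag{1}
$$

*Then some explainer achieves the first best with the matching audit and no ex-ante restriction.*

*Proof.* Let

$$
Q=\Omega_UM\Omega_U+\big(\Omega_U^{1/2}-\Omega_W^{1/2}\big)^2 .
$$

By (1), $\operatorname{rank}Q\le k$, so we can choose $\mathsf E\in\mathbb R^{k\times n}$ with the same row space as $Q$. The functions that pass the audit are then $w+h$ with $Qh=0$. For any such $h$,

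$$
0=h'Qh=\mathbb E_\pi\big[(h'\Omega_Ub)^2\big]+\big\|\Omega_U^{1/2}h-\Omega_W^{1/2}h\big\|^2 .
$$

Hence $h'\Omega_Uh=h'\Omega_Wh$, and $h'\Omega_Ub=0$ almost surely. Applying the latter to a basis of $\ker Q$ gives one null set that serves for all $h$. Outside that set,

$$
U(w+h)-U(w)=2h'\Omega_Ub-h'\Omega_Uh=-h'\Omega_Wh=W(w+h). \tag{2}
$$

So the agent maximizes $W$ over the functions that pass. These include $w$, where $W$ attains its maximum of zero. ∎

Intuitively, the first term of $Q$ removes any gain from moving toward the agent's own target. The second makes both parties attach the same cost to whatever movement remains.

**Remark 1** (Ties and null sets). By (2), a passing deviation $h$ is a best response only if $h'\Omega_Uh=h'\Omega_Wh=0$. Thus $w$ is the unique best response if either weight matrix is positive definite, and otherwise the ties lie in directions that neither party cares about.

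The conclusion holds at every $(s,\theta)$ for which $\Omega_Ub$ is orthogonal to $\ker Q$. This includes every pair with positive probability. If $b$ is continuous, it includes the whole support of $\pi$, because the exceptional set is open and null. In general, "all states and types" in BNS has to mean almost all, since changing $u$ on a null set leaves (1) unchanged.

### 3.3 The Smallest Sufficient Explainer

The second term of $Q$ does more than the first best requires. Once the cross term in (2) vanishes, $w$ is a best response whatever the principal's weights are. Her weights matter only where the agent is indifferent. Let $\Pi$ be the orthogonal projection onto $\ker\Omega_U$, and define

$$
A=\Omega_UM\Omega_U,\qquad B=\Pi\Omega_W\Pi,\qquad k^*=\operatorname{rank}A+\operatorname{rank}B .
$$

**Proposition 2** (Exact dimension). *Under Assumptions 1 and 2, some policy with no ex-ante restriction achieves the first best if and only if $k\ge k^*$. The number $k^*$ is at most the left side of (1). It equals $\operatorname{rank}M$ if $\Omega_U$ is positive definite.*

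*Proof.* Suppose $k\ge k^*$. Use the matching audit with $\ker\mathsf E=\ker(A+B)$. As in the previous proof, a passing deviation $h$ has $h'Bh=0$, and almost surely all passing deviations have $h'\Omega_Ub=0$. Therefore

$$
U(w+h)-U(w)=-h'\Omega_Uh\le0 .
$$

Equality requires $h=\Pi h$, and then $W(w+h)=-h'Bh=0$.

Conversely, suppose a policy with $\mathcal F=\mathbb R^n$ achieves the first best. The ranges of $A$ and $B$ lie in the orthogonal subspaces $\operatorname{range}\Omega_U$ and $\ker\Omega_U$, so their sum has dimension $k^*$. It suffices to show that $\mathsf E$ is injective on this sum. Let $h=h_A+h_B$, with $h_A\in\operatorname{range}A$, $h_B\in\operatorname{range}B$, and $\mathsf Eh=0$.

Almost surely, $w$ is a best response and $w+th$ passes for every real $t$. Differentiating $U(w+th)$ at $t=0$ gives $h'\Omega_Ub=0$. Hence $Ah=\mathbb E_\pi[\Omega_Ub\,b'\Omega_Uh]=0$. It follows that $\|h_A\|^2=h_A'h=0$.

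Now $h=h_B\in\ker\Omega_U$, so $w+h$ is also a best response. Then $0=W(w+h)=-h'Bh$, which gives $Bh=0$. A vector in both the range and the kernel of a symmetric matrix is zero, so $h=0$.

Finally, $\Omega_U^{1/2}\Pi=0$ gives $B=\Pi(\Omega_U^{1/2}-\Omega_W^{1/2})^2\Pi$, and $\operatorname{rank}A\le\operatorname{rank}M$. Together these prove the comparison with (1). If $\Omega_U$ is positive definite, then $B=0$ and $\operatorname{rank}A=\operatorname{rank}M$. ∎

The gap between the two conditions can be large. With $\Omega_U=I$, $\Omega_W=2I$, and a constant nonzero bias, condition (1) asks for $k\ge n+1$, whereas $k^*=1$.

**Remark 2** (Restrictions cannot replace explanations). If $\operatorname{Var}_\pi(w)$ is positive definite, no proper affine subspace contains $w$ almost surely. The bound $k\ge k^*$ then applies to all policies in Assumption 2.

In particular, Proposition 3 of BNS, which uses ex-ante restrictions to absorb a constant part of the bias, needs a further hypothesis. Take $n=2$, $k=1$, and $\Omega_U=\Omega_W=I$. Let $w$ be standard normal, and let $b=(\theta,1)'$ with $\theta$ a fair coin on $\{0,1\}$. The covariance matrices of $b$ and of the entries of $bb'$ both have rank one, so their hypothesis holds on either reading. But $k^*=\operatorname{rank}M=2$, so the first best is not attainable.

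### 3.4 Extension to the Second Best

When the explainer is too small for the first best, expected welfare can still be maximized without ex-ante restrictions, provided the state is uncertain enough. Write $\lambda_1(\cdot)\ge\dots\ge\lambda_n(\cdot)$ for ordered eigenvalues. We compare policies under which the agent almost surely has a best response, selected measurably.

**Proposition 3** (Second best without restrictions; BNS, Proposition 4). *Under Assumptions 1 and 2, suppose that $k<n$, that $\Omega_U=\Omega_W=\Omega$, and that $w$ has finite second moments. Let $\ell_j=\lambda_j(\Omega^{1/2}M\Omega^{1/2})$. If*

$$
\lambda_n\big(\operatorname{Var}_\pi(\Omega^{1/2}w)\big)\ge\ell_{k+1},
$$

*then the highest expected welfare is $-\sum_{j>k}\ell_j$, and a policy with no ex-ante restriction attains it.*

*Proof.* If $\Omega$ is singular, the hypothesis forces $\ell_{k+1}=0$. Then $k^*=\operatorname{rank}(\Omega M\Omega)\le k$, and Proposition 2 applies. Otherwise, change coordinates by $\Omega^{1/2}$ so that $\Omega=I$. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

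Take any policy and let $f$ be the agent's choice. Let $L$ be the linear space parallel to $\mathcal F$, let $m=\dim L^\perp$, and let $N=L\cap\ker\mathsf E$. Then $\dim N\ge n-m-k$. The agent is free to move along $N$, so $\Pi_N(f-u)=0$, that is, $\Pi_N(f-w)=\Pi_Nb$. The restriction makes $\Pi_{L^\perp}f$ constant. Since $N$ and $L^\perp$ are orthogonal,

$$
\mathbb E_\pi\|f-w\|^2
\ge\operatorname{tr}(\Pi_NM)+\operatorname{tr}\big(\Pi_{L^\perp}\operatorname{Var}_\pi(w)\big)
\ge\sum_{j>k+m}\ell_j+m\,\ell_{k+1}
\ge\sum_{j>k}\ell_j .
$$

The middle step uses the hypothesis and the trace inequality of Fan (1949). To verify the latter, take an orthonormal eigenbasis $v_j$ of $M$. Then $\operatorname{tr}(\Pi_NM)=\sum_j\ell_j\|\Pi_Nv_j\|^2$. The weights lie in $[0,1]$ and add up to $\dim N$, so the trace is at least the sum of the $\dim N$ smallest eigenvalues.

To attain the bound, take $\mathcal F=\mathbb R^n$, let $\mathsf E$ have rows $v_1',\dots,v_k'$, and use the matching audit. The agent chooses $f=w+\Pi_{\ker\mathsf E}\,b$, and the expected loss is $\sum_{j>k}\ell_j$. ∎

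## 4 Conclusion

With quadratic losses and fixed weights, the targeted-explainer theorem reduces to one observation: a linear audit can leave open only those deviations that both parties value equally. Making that observation precise takes one positive semidefinite matrix and identity (2). The exact dimension shows what a first-best audit without ex-ante restrictions has to cover. It must cover the directions in which the agent's bias pulls him, and the directions that matter to the principal but not to him.

## References

Battaglini, M. (2002): "Multiple Referrals and Multidimensional Cheap Talk," *Econometrica*, 70, 1379–1401.

Blattner, L., S. Nelson, and J. Spiess (2021): "Unpacking the Black Box: Regulating Algorithmic Decisions," working paper, version of July 21, 2021.

——— (2023): "Unpacking the Black Box: Regulating Algorithmic Decisions," arXiv:2110.03443, version of July 14, 2023.

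Fan, K. (1949): "On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations I," *Proceedings of the National Academy of Sciences*, 35, 652–655.

Frankel, A. (2014): "Aligned Delegation," *American Economic Review*, 104, 66–83.

——— (2016): "Delegating Multiple Decisions," *American Economic Journal: Microeconomics*, 8(4), 16–53.

Gan, T. and Y. Li (2026): "AI Alignment: Incomplete Communication and Guardrail Design," arXiv:2612.31995.
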